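# Multilevel Monte Carlo Approximation of All Linear Outputs at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simulation of an uncertain system usually delivers a whole random vector or field $Q$, and the scalar output whose risk matters is often selected afterwards. We ask what it costs to approximate $\mathbb E\big((\langle u,Q\rangle-t)^+\big)$, and with it the conditional value-at-risk of $\langle u,Q\rangle$, uniformly over all thresholds $t$ and all $u$ in the unit ball of a Hilbert space. For hierarchies with weak rate $\alpha$, mean-square rate $\beta\le2\alpha$, and cost rate $\gamma$, we determine the worst-case sampling cost up to constant factors, among all adaptive algorithms that draw independent samples. In infinite dimension, without further assumptions, single-level Monte Carlo is optimal, however large $\beta$ is. In dimension $d\ge2$ with $\beta>\gamma$, accuracy $\varepsilon$ costs $\varepsilon^{-2}\min\{d^{\gamma/\beta},\varepsilon^{-\gamma/\alpha}\}$. If the covariance eigenvalues are at most $j^{-r}$ with $r>1$, then $\beta(1-1/r)$ takes over the role of $\beta$, and the cost in the critical case is $\varepsilon^{-2}\ln(\varepsilon^{-1})^{3-1/r}$. In contrast, under a mixed fourth-moment condition the characteristic function retains the scalar cost bounds in every dimension.

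**Key words.** multilevel Monte Carlo, parametric expectation, conditional value-at-risk, characteristic function, lower bounds, generic chaining

**AMS subject classifications.** 65C05, 65Y20, 60E15, 62C20

## 1. Introduction

The parametric expectation $t\mapsto\mathbb E\big((X-t)^+\big)$ encodes the distribution of a scalar system output $X$ through a Lipschitz integrand, which makes it well suited to the multilevel Monte Carlo method [5, 8]. Krumscheid and Nobile [12] used it to obtain the distribution function, a quantile, and the conditional value-at-risk of $X$ from one multilevel simulation; see [1] for an adaptive implementation. Frequently $X=\langle u,Q\rangle$ is a linear functional of a vector or field $Q$ that the solver computes anyway, such as a weighted average of the solution of a random partial differential equation or the loss of a portfolio. Can the functional $u$ also be chosen after the simulation, at no extra cost?

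Since that choice may depend on the samples, the task is to approximate

$$\Phi(u,t):=\mathbb E\big((\langle u,Q\rangle-t)^+\big),\qquad \|u\|\le1,\quad t\in\mathbb R, \tag{1}$$

uniformly in $(u,t)$. Up to the sign of $t$, this is the support function of the lift zonoid of $Q$ [11]. There are two reasons to expect a positive answer. Plain Monte Carlo approximates $\Phi$ at a dimension-free rate. Moreover, the integrand is 1-Lipschitz in $Q$, so its level differences decay at the full strong rate, uniformly in the parameter.

In this work we show that the answer is nevertheless negative, and we determine the price. Let $V_\ell$ bound the mean-square difference of two consecutive approximations of $Q$, and let $\lambda_j$ be the covariance eigenvalues of $Q$. The quantity that takes the place of $V_\ell$ in the error analysis is

$$V_\ell+\sum_j\min\{\lambda_j,V_\ell\}.$$

Informally, a level difference of the positive part is a multiple of a half-space indicator, blurred over a margin of width $\sqrt{V_\ell}$. Every direction in which $Q$ fluctuates by more than this margin counts as a full degree of freedom.

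Our main results, Theorems 3.2 and 3.3, give matching upper and lower bounds on the worst-case sampling cost, including logarithmic factors, for algebraically decaying eigenvalues and for outputs of a given dimension. The standard multilevel estimator with suitable sample sizes attains the upper bounds. The lower bounds hold for every adaptive algorithm based on independent samples. Vector-valued outputs are named as an open extension in [12, sect. 5], where the concern is the cost of interpolation. The obstruction found here is present even if interpolation is free.

Uniform multilevel approximation over a parameter set goes back to [8], and distribution functions are treated in [6]. For integrands that are Lipschitz in $d$ parameters, a covering argument in [17] gives a cost of order $d\,\varepsilon^{-2}\ln(\varepsilon^{-1})$ when the mean-square rate $\beta$ exceeds the cost rate $\gamma$. For (1) we improve this to $d^{\gamma/\beta}\varepsilon^{-2}$, which is optimal until it reaches the single-level cost. Closest to our setting are [10] and its recent refinement [9] on injective moments. These concern $\mathbb E(\langle u,Q\rangle^k)$ uniformly in $u$ and, in Hilbert spaces, recover the scalar cost exponents under moment conditions. Our results show that this does not carry over to the positive part.

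Dimension-free single-level bounds rest on the contraction principle [13]; see also [2]. A precursor of the mechanism above appears in [4], where empirical gradients are shown to converge uniformly at a dimension-free rate for smooth link functions, but not for the positive part. Sums of the form $\sum_j\min\{\lambda_j,v\}$ are known from localized complexities of kernel classes [15]. We are not aware of earlier multilevel complexity results for (1).

We proceed as follows. Section 2 contains the error analysis, and section 3 the lower bounds and the complexity theorems. In section 4 we treat the conditional value-at-risk, smooth distributions, and the characteristic function. Section 5 concludes.

## 2. Approximation of parametric expectations on the unit ball

Let $H$ be a real separable Hilbert space with closed unit ball $B$. For $\vartheta=(u,t)\in\Theta:=B\times\mathbb R$ set $\phi(\vartheta,q):=(\langle u,q\rangle-t)^+$, and let $\|\cdot\|_\infty$ be the supremum norm on $\Theta$. We consider $H$-valued random variables $Q_0,Q_1,\dots$ that converge to $Q$ in mean square. We put $Q_{-1}:=0$, $\Phi_\ell:=\mathbb E\,\phi(\cdot,Q_\ell)$, and $h_\ell:=s^{-\ell}$ with $s>1$. The rates $\alpha,\beta,\gamma>0$ are fixed and satisfy $2\alpha\ge\beta$.

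**Assumption A1** (hierarchy). *For all $\ell\in\mathbb N_0$,*

(i) $\|\Phi-\Phi_\ell\|_\infty\le h_\ell^\alpha$;

(ii) $\mathbb E\|Q_\ell-Q_{\ell-1}\|^2\le V_\ell:=h_\ell^\beta$;

(iii) *one sample of $(Q_0,\dots,Q_\ell)$ costs $h_\ell^{-\gamma}$.*

The constants hidden in $\lesssim$, $\gtrsim$, and $\asymp$ may depend on $\alpha,\beta,\gamma,s$ and on the fixed parameters $r,p,\tau$ introduced below. They never depend on $\varepsilon$, the dimension, or the hierarchy.

*Remark* 2.1. Since $\|\phi(\cdot,x)-\phi(\cdot,y)\|_\infty=\|x-y\|$, Assumption A1 is the vector-valued form of the hypotheses of [12, Thm. 2.1], with constants normalized to one. Summing (ii) gives

$$\mathbb E\|Q-Q_{\ell-1}\|^2\lesssim V_\ell,\qquad \ell\in\mathbb N_0. \tag{2}$$

Hence (i) always holds with $\alpha=\beta/2$ up to a constant, and $2\alpha\ge\beta$ is no real restriction.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $Q$. We study two classes of hierarchies satisfying Assumption A1:

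- $\mathcal E_r$, for $r>1$, where $\dim H=\infty$ and $\lambda_j\le j^{-r}$ for all $j$;
- $\mathcal D_d$, for $2\le d\le\infty$, where $\dim H=d$ and nothing else is assumed.

With $N_\ell$ samples on level $\ell$, all mutually independent, the multilevel estimator is

$$\hat\Phi_L^N:=\phi(\cdot,0)+\sum_{\ell=0}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}\Big(\phi\big(\cdot,Q_\ell^{(i,\ell)}\big)-\phi\big(\cdot,Q_{\ell-1}^{(i,\ell)}\big)\Big). \tag{3}$$

It is stored as a list of samples and evaluated on demand. Its sampling cost is $\mathfrak C(\hat\Phi_L^N):=\sum_\ell N_\ell h_\ell^{-\gamma}$, and its error is $\mathrm{MSE}(\hat\Phi_L^N):=\mathbb E\|\hat\Phi_L^N-\Phi\|_\infty^2$. We write $R_\ell$ for the $\ell$th sample average in (3) minus its mean, so that $\hat\Phi_L^N-\Phi_L=\sum_\ell R_\ell$. For $0<\varepsilon<1$, let $L_\varepsilon$ be the first level with $h_\ell^\alpha\le\varepsilon$. Then

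$$V_{L_\varepsilon}\asymp\varepsilon^{\beta/\alpha}\ge\varepsilon^2 . \tag{4}$$

Besides symmetrization [13, Lem. 6.3], we use three known results. In them, $|\cdot|$ and $\operatorname{dist}$ are Euclidean, $g$ is a standard Gaussian vector, $\sigma$ is a vector of independent uniform signs, and all constants are absolute.

**(T1)** *Majorizing measure theorem* [18, Chap. 2]. Every bounded set $T\subset\mathbb R^n$ has subsets $T_k$ with $\#T_k\le2^{2^k}$ such that
$$\sup_{x\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(x,T_k)\lesssim\mathbb E\sup_{x\in T}\langle g,x\rangle .$$

**(T2)** *Generic chaining* [18, Chap. 2]. If $S,S_k\subset\mathbb R^n$ and $\#S_k\le2^{2^{k+1}}$, then
$$\Big(\mathbb E\sup_{x\in S}\langle\sigma,x\rangle^2\Big)^{1/2}\lesssim\sup_{x\in S}\Big(|x|+\sum_{k\ge0}2^{k/2}\operatorname{dist}(x,S_k)\Big).$$

**(T3)** *Covering of half-spaces.* Let $z$ and $b$ be measurable maps from a space with probability measure $\mu$ to $\mathbb R^m$ and $\mathbb R$. The sets $A_v=\{\langle v,z\rangle+b>0\}$, $v\in\mathbb R^m$, have Vapnik–Chervonenkis dimension at most $m$ [20]. By [7], for $0<\omega\le1$ there are at most $(C_0/\omega)^m$ of them that form an $\omega$-net for the distance $\mu(A_v\triangle A_{v'})$.

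The following lemma is our substitute for the contraction principle. It charges $m$ directions according to their number and all other directions according to their size.

**Lemma 2.1.** *Let $m\ge1$. For $1\le i\le n$, let $z_i\in\mathbb R^m$, let $x_i,y_i$ be elements of a Hilbert space, and set*
$$f_i(v,w):=\big(\langle v,z_i\rangle+\langle w,x_i\rangle\big)^+-\big(\langle v,z_i\rangle+\langle w,y_i\rangle\big)^+ .$$
*Then*
$$\mathbb E\sup_{v\in\mathbb R^m,\ \|w\|\le1}\Big|\sum_{i=1}^n\sigma_if_i(v,w)\Big|^2\lesssim\sum_{i=1}^n\big(m\|x_i-y_i\|^2+\|y_i\|^2\big).$$

*Proof.* Write $f=(f_i)_i$ and $\varrho^2:=\sum_i\|x_i-y_i\|^2$, so that $|f|\le\varrho$. We may assume $\varrho>0$.

First fix $w$. Then
$$f_i(v,w)=\langle w,x_i-y_i\rangle\int_0^1\mathbf 1_{A_v}(i,\theta)\,d\theta,$$
where $A_v:=\{(i,\theta):\langle v,z_i\rangle+\langle w,y_i+\theta(x_i-y_i)\rangle>0\}$. Let $\mu$ give $i$ the weight $\|x_i-y_i\|^2/\varrho^2$ and make $\theta$ uniform on $[0,1]$. It follows that
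$$|f(v,w)-f(v',w)|^2\le\varrho^2\mu(A_v\triangle A_{v'}).$$
By (T3) with $\omega=C_02^{-2^k/m}$, there is a set $S_k(w)\subset\mathbb R^n$ of at most $2^{2^k}$ points such that
$$\operatorname{dist}\big(f(v,w),S_k(w)\big)\le\sqrt{C_0}\,\varrho\,2^{-2^{k-1}/m}\quad\text{for all }v .$$
If $\omega>1$, the set $\{0\}$ has this property.

Next we vary $w$. Let $Tw:=(\langle w,x_i\rangle,\langle w,y_i\rangle)_i\in\mathbb R^{2n}$. For every $v$ we have $|f(v,w)-f(v,w')|\le\sqrt2\,|Tw-Tw'|$. By (T1), there are subsets $U_k$ of the unit ball with $\#U_k\le2^{2^k}$ and
$$\sup_{\|w\|\le1}\sum_k2^{k/2}\operatorname{dist}(Tw,TU_k)\lesssim\mathbb E\|T^*g\|\le\Big(\sum_i\|x_i\|^2+\|y_i\|^2\Big)^{1/2}.$$

The set $S_k:=\bigcup_{w'\in U_k}S_k(w')$ has at most $2^{2^{k+1}}$ points, and
$$\operatorname{dist}\big(f(v,w),S_k\big)\lesssim\operatorname{dist}(Tw,TU_k)+\varrho\,2^{-2^{k-1}/m}.$$
Since $\sum_k2^{k/2}2^{-2^{k-1}/m}\lesssim\sqrt m$ and $\|x_i\|^2\le2\|x_i-y_i\|^2+2\|y_i\|^2$, the claim follows from (T2). ∎

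To apply the lemma, we write $Q-\mathbb EQ=\sum_j\zeta_j\psi_j$, where the $\psi_j$ are orthonormal covariance eigenvectors and $\mathbb E\zeta_j^2=\lambda_j$, and we put $u_j:=\langle u,\psi_j\rangle$. This expansion enters only the analysis.

**Lemma 2.2.** *Suppose that Assumption A1 holds. Let $m\in\mathbb N_0$, let $b_j>0$ for $j>m$, and let $U:=\{u\in B:\sum_{j>m}u_j^2/b_j\le1\}$. Then*
$$\mathbb E\sup_{U\times\mathbb R}|R_\ell|^2\lesssim\frac1{N_\ell}\Big((m+1)V_\ell+\sum_{j>m}b_j\lambda_j\Big).$$

*Proof.* We may assume that the series converges and that each sample comes with a jointly distributed copy of $Q$. In $\mathbb R^{m+1}$ and in $H\oplus\ell^2$, respectively, set
$$z=(1,\zeta_1,\dots,\zeta_m),\qquad v=\big(\langle u,\mathbb EQ\rangle-t,u_1,\dots,u_m\big),$$
$$x=\sqrt2\,\big(Q_\ell-Q,(\sqrt{b_j}\,\zeta_j)_{j>m}\big),\qquad w=\tfrac1{\sqrt2}\big(u,(u_j/\sqrt{b_j})_{j>m}\big).$$
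Define $y$ like $x$, with $Q_{\ell-1}$ in place of $Q_\ell$. For $u\in U$ we have $\|w\|\le1$ and $\langle v,z\rangle+\langle w,x\rangle=\langle u,Q_\ell\rangle-t$, and likewise for $y$. Moreover, $\mathbb E\|x-y\|^2\le2V_\ell$, and (2) gives $\mathbb E\|y\|^2\lesssim V_\ell+\sum_{j>m}b_j\lambda_j$. It remains to symmetrize, apply Lemma 2.1 conditionally on the samples, and take expectations. ∎

**Theorem 2.3.** *Suppose that Assumption A1 holds, and let $W_\ell\ge V_\ell+\sum_j\min\{\lambda_j,V_\ell\}$. Then*
$$\mathbb E\|R_\ell\|_\infty^2\lesssim W_\ell/N_\ell. \tag{5}$$
*For $0<\varepsilon<1$ and $L=L_\varepsilon$, there are sample sizes, determined by $\varepsilon$ and the $W_\ell$, such that $\mathrm{MSE}(\hat\Phi_L^N)\lesssim\varepsilon^2$ and*
$$\mathfrak C(\hat\Phi_L^N)\lesssim\varepsilon^{-2}\Big(\sum_{\ell=0}^L(W_\ell h_\ell^{-\gamma})^{1/3}\Big)^3. \tag{6}$$

*Proof.* Lemma 2.2 with $b_j=1$ and $m=\#\{j:\lambda_j>V_\ell\}$ gives (5). Let $S$ be the sum in (6), and choose $N_\ell=\lceil\varepsilon^{-2}S^2W_\ell^{1/3}h_\ell^{2\gamma/3}\rceil$. Then $\sum_\ell\sqrt{W_\ell/N_\ell}\le\varepsilon$, and the bias is at most $\varepsilon$. The cost is at most $\varepsilon^{-2}S^3+\sum_{\ell\le L}h_\ell^{-\gamma}$. By (4), the last sum is $\lesssim\varepsilon^{-2}W_Lh_L^{-\gamma}\le\varepsilon^{-2}S^3$. ∎

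In our two classes we may take

$$W_\ell\asymp V_\ell^{1-1/r}\quad\text{in }\mathcal E_r,\qquad W_\ell\asymp\min\{1,dV_\ell\}\quad\text{in }\mathcal D_d. \tag{7}$$

For the first choice, split the sum at $j=V_\ell^{-1/r}$. For the second, note that $\sum_j\lambda_j\lesssim1$ by (2).

### 2.1. A refined error bound

Theorem 2.3 adds the level errors by the triangle inequality, which is wasteful when all levels matter equally. In $\mathcal E_r$, the error on level $\ell$ is largest when $u$ has its mass near the index $V_\ell^{-1/r}$. A single unit vector cannot achieve this on all levels at once, and the next result quantifies the gain.

**Theorem 2.4.** *For a hierarchy in $\mathcal E_r$ and $L\ge1$,*
$$\mathbb E\Big\|\sum_{\ell=0}^LR_\ell\Big\|_\infty^2\lesssim L^{2-1/r}\max_{\ell\le L}\frac{V_\ell^{1-1/r}}{N_\ell}. \tag{8}$$
*For a hierarchy in $\mathcal D_d$ with $d<\infty$ and any set $\Lambda\subset\{0,\dots,L\}$,*
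$$\mathbb E\Big\|\sum_{\ell\in\Lambda}R_\ell\Big\|_\infty^2\lesssim d\sum_{\ell\in\Lambda}\frac{V_\ell}{N_\ell}. \tag{9}$$

*Proof.* Let $a^2$ be the maximum in (8). There are $\mathcal O(1+\ln L)$ levels with $LV_\ell>1$. By (5), they contribute $\mathcal O(a(1+\ln L))$ to the root mean squared error, which is within the claimed bound.

For the other levels, put $\nu:=\min\{1,(r-1)/2\}$ and
$$m_\ell:=\big\lceil(LV_\ell)^{-1/r}\big\rceil,\qquad\rho_\ell(u)^2:=L\sum_{j>m_\ell}(m_\ell/j)^\nu u_j^2 .$$
The $m_\ell$ lie within a factor of two of an increasing geometric sequence. Hence $\sum_{\ell:\,m_\ell<j}(m_\ell/j)^\nu\lesssim1$ for every $j$, and
$$\sum_\ell\rho_\ell(u)^2\lesssim L\quad\text{for all }u\in B. \tag{10}$$

For $k\in\mathbb N_0$, let $Z_{\ell,k}$ be the supremum of $|R_\ell(u,t)|$ subject to $\rho_\ell(u)\le2^k$. Lemma 2.2 with $m=2^km_\ell$ and $b_j=4^kL^{-1}(j/m_\ell)^\nu$ gives
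$$\mathbb EZ_{\ell,k}^2\lesssim\frac{2^km_\ell V_\ell+4^k2^{-(r-1-\nu)k}L^{-1}m_\ell^{1-r}}{N_\ell}\lesssim2^{(2-\nu)k}L^{-1/r}a^2,$$
because $m_\ell V_\ell\asymp L^{-1}m_\ell^{1-r}\asymp L^{-1/r}V_\ell^{1-1/r}$. By Minkowski's inequality, $Z_\ell:=\sum_k2^{-k}Z_{\ell,k}$ satisfies $\mathbb EZ_\ell^2\lesssim L^{-1/r}a^2$.

Taking the smallest $k$ with $\rho_\ell(u)\le2^k$ shows that $|R_\ell(u,t)|\le(1+2\rho_\ell(u))Z_\ell$ on all of $\Theta$. The Cauchy–Schwarz inequality and (10) now give $\|\sum_\ell R_\ell\|_\infty^2\lesssim L\sum_\ell Z_\ell^2$ for these levels. Taking expectations proves (8).

For (9), symmetrize all samples jointly. By positive homogeneity, Lemma 2.1 applies with $m=d+1$, $v=(-t,u)$, $w=u$, and, for a sample on level $\ell$,
$$z=(1,Q)/N_\ell,\qquad x=(Q_\ell-Q)/N_\ell,\qquad y=(Q_{\ell-1}-Q)/N_\ell .$$
The bound then follows from (ii) and (2). ∎

## 3. Complexity of the approximation problem

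An *algorithm* proceeds in steps. Based on everything it has seen and on its own random numbers, it either selects a level $\ell$ and buys a new independent sample of $(Q_0,\dots,Q_\ell)$, or stops and returns a function on $\Theta$. All other operations are free. For a class $\mathcal H$, let $\mathfrak C^*(\varepsilon,\mathcal H)$ be the infimum of the worst-case expected cost over all algorithms with $\mathrm{MSE}\le\varepsilon^2$ throughout $\mathcal H$. From now on $L=L_\varepsilon$.

### 3.1. A family of hard hierarchies

We use a hypercube of hierarchies, as in Assouad's method [19, Chap. 2]. Each sample carries a label in one coordinate, and a suitable functional $u$ can switch off any prescribed set of labels. An accurate estimator must therefore learn about the labels individually.

Let $e_0,e_1,\dots$ be orthonormal, and let $\Lambda\subset\mathbb N$ be a set of $K$ levels. To each $\ell\in\Lambda$ attach an amplitude $D_\ell>0$ and a set $J_\ell\subset\mathbb N$ of $m_\ell\ge1$ labels. We use two layouts:

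- *separate:* the $J_\ell$ are pairwise disjoint, and $G:=K$;
- *shared:* $J_\ell$ and $D_\ell$ do not depend on $\ell$, and $G:=1$.

Define
$$\delta:=\frac{32\,\varepsilon}{\sqrt{KG}},\qquad p_\ell:=\frac{V_\ell}{D_\ell^2},\qquad\eta_\ell:=\frac{\delta D_\ell}{V_\ell}.$$
We require
$$\sum_{\ell\in\Lambda}p_\ell\le p\qquad\text{and}\qquad\max_{\ell\in\Lambda}\eta_\ell\le\tfrac12, \tag{11}$$
where $p\in(0,1]$ is a fixed constant. Only Corollary 4.1 needs $p<1$.

A *cell* is a pair $c=(\ell,j)$ with $\ell\in\Lambda$ and $j\in J_\ell$, and each cell has a sign $\sigma_c$. A sample falls into the cell $(\ell,j)$ with probability $p_\ell/m_\ell$. With the remaining probability, $Q$ and all $Q_k$ vanish. In the cell $c=(\ell,j)$, draw independent $\xi,\xi'\in\{0,1\}$ with means $1/2$ and $(1+\sigma_c\eta_\ell)/2$, and set
$$Q_k=D_\ell\big(\xi e_0+\sqrt{Gm_\ell}\,e_j\big)\quad(0\le k<\ell),\qquad Q_k=Q=D_\ell\big(\xi'e_0+\sqrt{Gm_\ell}\,e_j\big)\quad(k\ge\ell).$$

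Hypothesis (ii) holds on all levels $k\ge1$ by the choice of $p_\ell$. Furthermore,
$$\mathbb E\|Q_0\|^2\le2G\sum_{\ell\in\Lambda}m_\ell V_\ell,\qquad\mathbb E\langle u,Q\rangle^2\le2\sum_{\ell\in\Lambda}V_\ell\Big(\langle u,e_0\rangle^2+G\sum_{j\in J_\ell}\langle u,e_j\rangle^2\Big). \tag{12}$$

Since $p_\ell D_\ell\eta_\ell=\delta$, the expectations of any 1-Lipschitz function of $Q$ and of $Q_k$ differ by at most $\frac\delta2\#\{\ell\in\Lambda:\ell>k\}$. Choose $k_0\in\mathbb N$ with $16n\le s^{\alpha(n+k_0-1)}$ for all $n\in\mathbb N$. As $\varepsilon<h_{L-1}^\alpha$, hypothesis (i) holds whenever
$$\max\Lambda\le L-k_0. \tag{13}$$

**Lemma 3.1.** *Suppose that* (11) *holds. An algorithm with $\mathrm{MSE}\le\varepsilon^2$ for all sign vectors $\sigma$ has, for some $\sigma$, expected cost*
$$\gtrsim\varepsilon^{-2}K^2G\,\min_{\ell\in\Lambda}m_\ell V_\ell h_\ell^{-\gamma}.$$

*Proof.* Let $\sigma$ be uniformly distributed, and assume that the expected cost is finite. We reveal the cell of each sample once it has been drawn, and we denote the final information by $\mathcal F$. Let $M_\ell$ be the number of samples requested on levels $\ge\ell$.

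As a function of $\sigma$, the likelihood is proportional to a product of factors $1\pm\sigma_c\eta_\ell$, one for each observed $\xi'$. The signs therefore remain conditionally independent. The conditional mean of $\sigma_c$ is a martingale started at zero. It changes only when $\xi'$ is observed in the cell $c=(\ell,j)$, and it then moves from $\mu$ to $(\mu\pm\eta_\ell)/(1\pm\eta_\ell\mu)$, which is a step of at most $2\eta_\ell$. The level is selected before the cell is drawn, so the expected number of such steps is $p_\ell\,\mathbb EM_\ell/m_\ell$. Thus $\mu_c:=\mathbb E(\sigma_c\mid\mathcal F)$ satisfies
$$\mathbb E\mu_c^2\le\frac{4\delta^2\,\mathbb EM_\ell}{m_\ell V_\ell}=:x_\ell. \tag{14}$$

Let $J:=\bigcup_\ell J_\ell$, and write $m(j):=m_\ell$ for $j\in J_\ell$. For $A\subset J$ define
$$u_A:=\frac1{\sqrt2}\Big(e_0-\sum_{j\in J\setminus A}\frac{e_j}{\sqrt{Gm(j)}}\Big)\in B .$$
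In the cell $(\ell,j)$ we have $\langle u_A,Q\rangle=2^{-1/2}D_\ell(\xi'-\mathbf 1_{j\notin A})$. Up to a term that does not depend on $\sigma$, the value $\Phi(u_A,0)$ therefore equals $2^{-1/2}\sum_{j\in A}S_j(\sigma)$, where
$$S_j(\sigma):=\frac{\delta}{2m(j)}\sum_{\ell:\,j\in J_\ell}\sigma_{(\ell,j)} .$$

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $\mathcal F$, and put $\Delta_j:=S_j(\sigma)-S_j(\sigma')$. The output has mean error at most $\varepsilon$ for both $\sigma$ and $\sigma'$. Since $\max_A|\sum_{j\in A}\Delta_j|\ge\frac12\sum_j|\Delta_j|$, the triangle inequality gives
$$\mathbb E\sum_j|\Delta_j|\le2^{5/2}\varepsilon. \tag{15}$$

For a bound in the other direction, let $I_c:=\mathbf 1_{\sigma_c\ne\sigma_c'}$, so that $\mathbb EI_c=(1-\mathbb E\mu_c^2)/2$. Given $\mathcal F$ and all $I_c$, the nonzero differences $\sigma_c-\sigma'_c$ are independent and uniform on $\{\pm2\}$. Each label belongs to $K/G$ cells. Khintchine's inequality with constant $2^{-1/2}$ thus gives
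$$\mathbb E|\Delta_j|\ge\frac{\delta}{\sqrt2\,m(j)}\,\mathbb E\Big(\sum_{\ell:\,j\in J_\ell}I_{(\ell,j)}\Big)^{1/2}\ge\frac{\delta}{m(j)\sqrt{2K/G}}\sum_{\ell:\,j\in J_\ell}\mathbb EI_{(\ell,j)} .$$
Summing over $j$ and using (14), we obtain
$$\mathbb E\sum_j|\Delta_j|\ge\frac{2^{7/2}\varepsilon}K\sum_{\ell\in\Lambda}(1-x_\ell).$$
Together with (15), this yields $\sum_\ell x_\ell\ge K/2$, that is,
$$\sum_{\ell\in\Lambda}\frac{\mathbb EM_\ell}{m_\ell V_\ell}\gtrsim\varepsilon^{-2}K^2G .$$
The cost is at least $(1-s^{-\gamma})\sum_\ell M_\ell h_\ell^{-\gamma}$, and the claim follows. ∎

The simplest choice is the *single-level family*, for which $\Lambda=\{\ell\}$, $k_0\le\ell\le L-k_0$, and $D_\ell^2=V_\ell/p$. Since $\sqrt{V_\ell}\ge h_\ell^\alpha\ge s^{\alpha(k_0-1)}\varepsilon$, it satisfies (11) once the constant $k_0$ is large enough.

### 3.2. Algebraically decaying eigenvalues

We can now state the first main result.

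**Theorem 3.2.** *Let $r>1$ and $\beta_r:=\beta(1-1/r)$. For all sufficiently small $\varepsilon>0$,*
$$\mathfrak C^*(\varepsilon,\mathcal E_r)\asymp\begin{cases}\varepsilon^{-2}&\text{if }\beta_r>\gamma,\\ \varepsilon^{-2}\ln(\varepsilon^{-1})^{3-1/r}&\text{if }\beta_r=\gamma,\\ \varepsilon^{-2-(\gamma-\beta_r)/\alpha}&\text{if }\beta_r<\gamma.\end{cases}$$
*The estimator* (3) *attains these orders.*

*Proof.* For the upper bounds it suffices to achieve $\mathrm{MSE}\lesssim\varepsilon^2$ and then rescale $\varepsilon$. If $\beta_r\ne\gamma$, they follow from (6) and (7). If $\beta_r=\gamma$, take $N_\ell=\lceil\varepsilon^{-2}L^{2-1/r}V_\ell^{1-1/r}\rceil$. By (8) the error is of order $\varepsilon$, and by (4) the cost is $\lesssim\varepsilon^{-2}L^{3-1/r}$.

For the lower bounds we use the separate layout with
$$m_\ell:=\big\lfloor\kappa\,(KV_\ell)^{-1/r}\big\rfloor,$$
where $\kappa\in(0,1)$ is a small constant and $\Lambda$ is such that all $m_\ell\ge1$. In particular $KV_\ell\le1$. We first check membership in $\mathcal E_r$, given (11) and (13). Summing a geometric series shows that, for small $\kappa$,
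$$2K\sum_{\ell\in\Lambda}m_\ell V_\ell\le2\kappa\sum_{\ell\in\Lambda}(KV_\ell)^{1-1/r}\le\tfrac12 . \tag{16}$$
By (12), hypothesis (ii) then holds on level $0$.

Also by (12), the covariance of $Q$ is dominated by a diagonal operator. Its entry at $e_0$ is at most $1/2$, and its other nonzero entries are $2KV_\ell$ with multiplicity $m_\ell$. For small $\kappa$, the number of these other entries that are at least $x>0$ is
$$\sum_{\ell:\,2KV_\ell\ge x}m_\ell\le\tfrac12x^{-1/r}.$$
The $j$th largest of them is thus at most $(2j)^{-r}$. The min-max principle gives $\lambda_1\le1$ and $\lambda_{j+1}\le(2j)^{-r}\le(j+1)^{-r}$, as required.

Lemma 3.1 now yields
$$\mathfrak C^*(\varepsilon,\mathcal E_r)\gtrsim\varepsilon^{-2}K^{3-1/r}\min_{\ell\in\Lambda}h_\ell^{\beta_r-\gamma}. \tag{17}$$
Enlarge $k_0$ so that $\kappa V_{k_0}^{-1/r}\ge1$. The single-level families with $\ell=k_0$ and with $\ell=L-k_0$ settle the first and third cases. In the critical case take
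$$\Lambda=\{\ell:L/4<\ell\le L/3\},\qquad D_\ell=1. \tag{18}$$
Then $K\asymp\ln(\varepsilon^{-1})$, and $K\max_\Lambda V_\ell\to0$ as $\varepsilon\to0$. By (4) we also have $V_\ell\ge V_L^{1/3}\gtrsim\varepsilon^{2/3}$, so that $\eta_\ell\lesssim\varepsilon^{1/3}$. Hence $m_\ell\ge1$, (11), and (13) hold for small $\varepsilon$, and (17) completes the proof. ∎

### 3.3. Dependence on the dimension

Without eigenvalue decay, the dimension matters up to a size that is set by the tolerance.

**Theorem 3.3.** *Let $2\le d\le\infty$ and $d_\varepsilon:=\min\{d,\varepsilon^{-\beta/\alpha}\}$. There is $\varepsilon_0>0$, independent of $d$, such that for $0<\varepsilon<\varepsilon_0$,*
$$\mathfrak C^*(\varepsilon,\mathcal D_d)\asymp\varepsilon^{-2}\begin{cases}d_\varepsilon^{\gamma/\beta}&\text{if }\beta>\gamma,\\ d_\varepsilon\ln\big(e\,\varepsilon^{-\beta/\alpha}/d_\varepsilon\big)^2&\text{if }\beta=\gamma,\\ d_\varepsilon\,\varepsilon^{-(\gamma-\beta)/\alpha}&\text{if }\beta<\gamma.\end{cases}$$
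*The estimator* (3) *attains these orders.*

*Proof.* Let $\ell_*\le L$ be the first level with $d_\varepsilon V_\ell\le1$, and let $n:=L-\ell_*$. Then $V_{\ell_*}\asymp1/d_\varepsilon$, and $1+n$ has the order of the logarithm in the statement. If $n>0$, then $d_\varepsilon=d$. By (7), $W_\ell\asymp\min\{1,d_\varepsilon V_\ell\}$ for $\ell\le L$. Therefore
$$M:=\max_{\ell\le L}W_\ell h_\ell^{-\gamma}\asymp\begin{cases}d_\varepsilon^{\gamma/\beta}&\text{if }\beta\ge\gamma,\\ d_\varepsilon\,\varepsilon^{-(\gamma-\beta)/\alpha}&\text{if }\beta<\gamma.\end{cases}$$

If $\beta\ne\gamma$, the terms in (6) decay geometrically away from the largest one, and the cost is $\lesssim\varepsilon^{-2}M$. If $\beta=\gamma$, apply the allocation of Theorem 2.3 to the levels $\ell\le\ell_*$ alone, at cost $\lesssim\varepsilon^{-2}d_\varepsilon$. On the other $n$ levels take $N_\ell=\lceil\varepsilon^{-2}dnV_\ell\rceil$. By (9) their error is of order $\varepsilon$, and by (4) their cost is $\lesssim\varepsilon^{-2}dn^2$.

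For the lower bound, take the single-level family with $m_\ell=\min\{d-1,\lfloor1/(2V_\ell)\rfloor\}$, where $k_0$ is so large that $V_{k_0}\le1/2$. It lies in $\mathcal D_d$ by (12), and $m_\ell V_\ell\asymp W_\ell$. If $L\ge2k_0$, restricting $\ell$ to $[k_0,L-k_0]$ changes $M$ by at most a constant factor. Lemma 3.1 thus gives $\mathfrak C^*\gtrsim\varepsilon^{-2}M$. This suffices unless $\beta=\gamma$ and $n$ exceeds a large constant.

In that case use the shared layout with
$$\Lambda=\{\ell:n/4<\ell-\ell_*\le n/2\},\qquad m_\ell=d-1,\qquad D_\ell^2=p^{-1}\sum_{k\in\Lambda}V_k\lesssim s^{-\beta n/4}V_{\ell_*}.$$
Then $\sum_\ell p_\ell=p$ and $\mathbb E\|Q_0\|^2\lesssim s^{-\beta n/4}$. Moreover, $V_\ell\ge(V_{\ell_*}V_L)^{1/2}\gtrsim\varepsilon V_{\ell_*}^{1/2}$, so that $\eta_\ell\lesssim s^{-\beta n/8}$. For large $n$, conditions (11) and (13) hold and the family lies in $\mathcal D_d$. Lemma 3.1 with $K\asymp n$ gives $\mathfrak C^*\gtrsim\varepsilon^{-2}dn^2$. ∎

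**Corollary 3.4.** *If $\varepsilon<\varepsilon_0$ and $d\ge\varepsilon^{-\beta/\alpha}$, then $\mathfrak C^*(\varepsilon,\mathcal D_d)\asymp\varepsilon^{-2-\gamma/\alpha}$, and single-level Monte Carlo is optimal up to a constant factor.*

*Proof.* All three cases of Theorem 3.3 reduce to this order. Symmetrization and Lemma 2.1 with $m=1$, $z_i=1$, and $y_i=0$ show that the average over $\lceil\varepsilon^{-2}\rceil$ samples of $Q_L$ has error of order $\varepsilon$. ∎

As an illustration, take the rates $(\alpha,\beta,\gamma)=(2,4,2.4)$ reported for the elliptic example in [12, sect. 4.3]. For these rates the worst-case cost is $d^{0.6}\varepsilon^{-2}$ in dimension $d\le\varepsilon^{-2}$ and $\varepsilon^{-3.2}$ in infinite dimension. The order $\varepsilon^{-2}$ is available in $\mathcal E_r$ exactly when $r>5/2$.

*Remark* 3.1. Outside the critical cases, the lower bounds use only single-level families. For $p=1$ these satisfy $\|Q_k-Q_{k-1}\|^2\le V_k$ almost surely for all $k\ge0$, so stronger moment assumptions do not help. Neither does selective refinement in the spirit of [3], where an earlier sample may be recomputed on level $\ell$ at cost $\gtrsim h_\ell^{-\gamma}$. Indeed, if $M_\ell$ counts the samples that reach level $\ell$, then at most $M_\ell$ values of $\xi'$ are observed. Hence $\sum_c\mathbb E\mu_c^2\le m_\ell x_\ell$, which is all that the proof needs from (14).

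### 3.4. A Gaussian example

The hard families above depend on $\varepsilon$. For the estimator (3), the loss already occurs for one fixed Gaussian hierarchy with a deterministic discretization error. Let $\beta=2\alpha$, let the $g_j$ be independent standard normal variables, and set
$$Q=\kappa\sum_{j\ge1}j^{-r/2}g_je_j,\qquad Q_\ell=Q+\kappa h_\ell^\alpha e_0 .$$
One may think of $\langle e_0,Q\rangle=0$ as a conservation law that the scheme violates slightly. For a small constant $\kappa>0$, this hierarchy lies in $\mathcal E_r$.

**Proposition 3.5.** *Let $\beta_r<\gamma$ and let $\varepsilon$ be sufficiently small. For this hierarchy, every estimator $\hat\Phi_{L'}^N$ with $\mathrm{MSE}\le\varepsilon^2$ has cost $\gtrsim\varepsilon^{-2-(\gamma-\beta_r)/\alpha}$.*

*Proof.* By Jensen's inequality, the bias is at most $\varepsilon$ and $\mathbb E\|R_\ell\|_\infty\le2\varepsilon$ for all $\ell\le L'$. Evaluating the bias at $(e_0,0)$ gives $\kappa h_{L'}^\alpha\le\varepsilon$. Take $\ell=L-k$ with a large constant $k$, so that $\ell\le L'$. Put $a:=\kappa(h_{\ell-1}^\alpha-h_\ell^\alpha)/2$ and $m:=\lfloor(\kappa/a)^{2/r}\rfloor$. For a unit vector $v\in\mathbb R^m$ let
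$$u=\frac1{\sqrt2}\Big(e_0+\frac a\kappa\sum_{j\le m}j^{r/2}v_je_j\Big)\in B,\qquad t=\frac{\kappa h_\ell^\alpha+a}{\sqrt2}.$$
With $g=(g_j)_{j\le m}$, the level difference at $(u,t)$ equals $-2^{-1/2}a\big(1+\operatorname{clip}\langle v,g\rangle\big)$, where $\operatorname{clip}$ is the projection onto $[-1,1]$. Since $\mathbb E\operatorname{clip}\langle v,g\rangle=0$ for every $v$, we get
$$\|R_\ell\|_\infty\ge\frac a{\sqrt2}\,\sup_{|v|=1}\frac1{N_\ell}\sum_i\operatorname{clip}\langle v,g^{(i)}\rangle .$$
Choose $v=\bar g/|\bar g|$, where $\bar g$ is the sample mean. Given $\bar g$, each $\langle v,g^{(i)}\rangle$ is normal with mean $|\bar g|$ and variance at most one, so its clipped mean is $\gtrsim\min\{1,|\bar g|\}$. It follows that $\varepsilon\gtrsim a\min\{1,\sqrt{m/N_\ell}\}$.

As $a/\varepsilon\asymp s^{\alpha k}$, a sufficiently large $k$ forces $N_\ell\gtrsim m\asymp\varepsilon^{-2/r}$. The cost is then $\gtrsim\varepsilon^{-2/r-\gamma/\alpha}$, which is the claim because $\beta=2\alpha$. ∎

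## 4. Approximation of risk measures and of the characteristic function

### 4.1. The conditional value-at-risk

For $\tau\in(0,1)$, the conditional value-at-risk of $\langle u,Q\rangle$ is
$$\mathrm{CVaR}_\tau(u)=\inf_{t\in\mathbb R}\Big(t+\frac{\Phi(u,t)}{1-\tau}\Big),$$
and the infimum is attained at every $\tau$-quantile [16]. A single significance level turns out to be as expensive as the whole function $\Phi$.

**Corollary 4.1.** *Fix $\tau\in(0,1)$. The complexity orders of Theorems 3.2 and 3.3 also hold for the approximation of $\mathrm{CVaR}_\tau$ uniformly on $B$.*

*Proof.* Replacing $\Phi$ by $\hat\Phi_L^N$ changes the infimum by at most $\|\hat\Phi_L^N-\Phi\|_\infty/(1-\tau)$, which gives the upper bounds. For the lower bounds take $p=\min\{\tau,1-\tau\}$ in (11). Then $\mathbb P(Q\ne0)\le p$, so $0$ is a $\tau$-quantile of every $\langle u,Q\rangle$. Hence $(1-\tau)\mathrm{CVaR}_\tau(u)=\Phi(u,0)$, and the proof of Lemma 3.1 uses only these values of $\Phi$. ∎

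### 4.2. Smooth distributions

In the scalar theory of [12], analyticity in $t$ restores the standard multilevel cost up to logarithmic factors. Here it does not move the threshold $\beta_r>\gamma$.

Consider those hierarchies in $\mathcal E_r$ for which $Q$ and all $Q_\ell$ contain a common additive term $\frac12g_0e_0$, with $g_0$ standard normal and independent of the rest. We ask for accuracy only at the $u\in B$ with $\langle u,e_0\rangle=2^{-1/2}$. The laws of all these outputs are convolutions with one fixed Gaussian. Their distribution functions are therefore entire, with uniform bounds on the derivatives of each order.

**Proposition 4.2.** *If $\beta_r\le\gamma$, the worst-case cost of this restricted problem is $\gtrsim\varepsilon^{-2}\ln(\varepsilon^{-1})^{3-1/r}$ for small $\varepsilon$.*

*Proof.* Add $\frac12g_0e_0$ to the family (18). Hypothesis (i) and the increments on levels $k\ge1$ are unaffected. Both $\mathbb E\|Q_0\|^2$ and the dominating covariance entry at $e_0$ grow by $1/4$. By (16) they stay below one, so the family remains in $\mathcal E_r$.

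Let $a:=2^{-1/2}$. An algorithm for the restricted problem yields one for the original family that approximates $\mathbb E\chi(\langle u_A,Q\rangle)$, where $\chi(x):=\mathbb E\big((x+ag_0/2)^+\big)$. The values of this expectation under $\sigma$ and $\sigma'$ differ by
$$F(A)=\big(\chi(a)-\chi(0)\big)\sum_{j\in A}\Delta_j+\big(\chi(0)-\chi(-a)\big)\sum_{j\in J\setminus A}\Delta_j .$$
For $A=\{j:\Delta_j>0\}$ we obtain
$$F(A)-F(J\setminus A)=\Gamma\sum_j|\Delta_j|,\qquad\Gamma:=\chi(a)-2\chi(0)+\chi(-a).$$
Since $\chi$ is strictly convex, $\Gamma\ne0$. Thus (15) holds with $\varepsilon/(\sqrt2\,|\Gamma|)$ in place of $\varepsilon$. If the family is built for this tolerance, the rest of the proof of Lemma 3.1 is unchanged and gives the lower bound (17). ∎

### 4.3. The characteristic function

Finally we consider $\varphi_Q(u)=\mathbb E\,e^{\mathrm i\langle u,Q\rangle}$ on $B$, with the estimator $\hat\varphi_L^N$ defined as in (3). A mixed fourth-moment condition removes all dependence on the dimension. The argument is a form of vector contraction; compare [14, 4].

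**Proposition 4.3.** *Suppose that $\sup_B|\varphi_Q-\varphi_{Q_\ell}|\lesssim h_\ell^\alpha$ and*
$$\mathbb E\big(\|Q_\ell-Q_{\ell-1}\|^2(1+\|Q_{\ell-1}\|^2)\big)\lesssim V_\ell \tag{19}$$
*for all $\ell\in\mathbb N_0$. Then, in every dimension,*
$$\mathbb E\sup_B|\hat\varphi_L^N-\varphi_Q|^2\lesssim h_L^{2\alpha}+\sum_{\ell=0}^L\frac{V_\ell}{N_\ell}.$$

*Proof.* For a sample $(x,y)$ of $(Q_\ell,Q_{\ell-1})$, let $f(u):=(e^{\mathrm i\langle u,x\rangle}-e^{\mathrm i\langle u,y\rangle})/N_\ell$. Then $|f(u)|\le\|x-y\|/N_\ell$ and
$$N_\ell\,|f(u)-f(u')|\le|\langle u-u',x-y\rangle|+\|x-y\|\,|\langle u-u',y\rangle| .$$
Let $Tu$ collect the numbers $\langle u,x-y\rangle/N_\ell$ and $\|x-y\|\langle u,y\rangle/N_\ell$ over all samples. The vector of all $f(u)$ is then a $\sqrt2$-Lipschitz function of $Tu$. Apply (T1) to $TB$, and apply (T2) to the images of the resulting sets, separately for the real and imaginary parts. Conditionally on the samples, the symmetrized mean squared error is thus bounded by a constant times
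$$\sum_{\text{samples}}\frac{\|x-y\|^2(1+\|y\|^2)}{N_\ell^2}.$$
Taking expectations and adding the bias proves the claim. ∎

This is the error bound for a scalar mean, so the classical cost bounds of [5] follow, in particular $\mathcal O(\varepsilon^{-2})$ for $\beta>\gamma$. The bounded families of Remark 3.1 satisfy both hypotheses. For $\beta>\gamma$ and $d=\infty$, the same hierarchies therefore permit cost $\mathcal O(\varepsilon^{-2})$ for $\varphi_Q$ while requiring cost of order $\varepsilon^{-2-\gamma/\alpha}$ for $\Phi$.

*Remark* 4.1. Condition (19) cannot be weakened to hypothesis (ii). The argument for Proposition 4.2 applies to the family (18) with $\chi=\cos$, for which $\Gamma\ne0$. Under (ii) alone, the characteristic function thus also fails to have worst-case cost $\mathcal O(\varepsilon^{-2})$ when $\beta_r\le\gamma$.

## 5. Conclusion

We have determined the worst-case sampling cost of obtaining the parametric expectation (1), or the conditional value-at-risk, for all linear outputs from one simulation. Choosing the output afterwards is free for plain Monte Carlo, but not for multilevel methods. For $\beta>\gamma$ it costs a factor $d^{\gamma/\beta}$ in dimension $d$, up to the point where the whole multilevel gain is lost. Eigenvalue decay of order $r$ restores the fraction $1-1/r$ of the strong rate. In all these cases the standard estimator is optimal once its sample sizes are adjusted.

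Several questions remain open. We have not determined whether selective refinement can reduce the logarithmic factors in the critical cases. The hierarchies of Proposition 4.2 take rare large values, while those of Remark 3.1 are bounded but atomic, so the complexity under smoothness and higher moment bounds together is not settled. Finally, we have counted only the cost of sampling. Minimizing the estimated risk over $u$ is a separate problem, since the estimator (3) need not be convex.
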